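\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Form}{\mathsf{Form}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calc}{\mathrm{iFOL}_{\exists\varepsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Uniform Derivability and Thin Epsilon-Hyperdoctrines:\\
A Short Proof of Soundness and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moln\'ar and T\'oth proved that their equality-free calculus for
intuitionistic intensional first-order logic with Hilbert's epsilon-operator
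is sound and complete for thin epsilon-hyperdoctrines. We give a simpler,
self-contained proof for the same calculus and the same models. We order
formulae by requiring an implication to be derivable under every substitution
and in every context of assumptions. The hyperdoctrine laws for this order
follow directly from the rules. Completeness therefore needs no substitution
or weakening lemma for proofs, and no induction on proofs or on conversions.
Admissibility of substitution and weakening follows afterwards from
soundness. We also recover completeness with selection for all predicates
over interpreted types, the epsilon-free theorem, and initiality of the term
model for syntax-indexed, interpretation-preserving maps.
\end{abstract}

\section{Introduction}

In Hilbert's $\eps$-calculus every formula $\Phi(\vec x,y)$ comes with a
candidate witness $\eps y.\Phi$, governed by the critical axiom
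\[
 \exists y\,\Phi(\vec x,y)\to\Phi(\vec x,\eps y.\Phi).
\]
(Cf.~\cite{HB}). In the intensional version, equivalent formulae may have
different witnesses, and forming a witness need not commute with
substitution. Pasquali~\cite{Pasquali} interpreted the critical axiom in
Lawvere's hyperdoctrines~\cite{Lawvere}. Moln\'ar and T\'oth introduced an
intuitionistic intensional natural-deduction calculus $\calc$ and proved it
sound and complete for their \emph{thin
$\eps$-hyperdoctrines}~\cite[Thm.~4.2]{MT}. The purpose of this note is to
simplify the proof of that theorem.

\subsection{Thin $\eps$-hyperdoctrines and term models}

A thin hyperdoctrine assigns a Heyting preorder of predicates to each object
of a cartesian category. Arrows act by reindexing, and the quantifiers are
adjoint to reindexing along projections. In a thin $\eps$-hyperdoctrine the
$\eps$-terms are interpreted by arrows that validate the critical axiom.

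The standard route to completeness is the Lindenbaum--Tarski construction, in
which $\Phi\le\Psi$ means that $\Phi\to\Psi$ is derivable.
(Cf.~\cite{Seely,Pitts,Jacobs}). One must then know that substitution is
monotone and that assumptions can be added to a derivation. Monotonicity is
immediate when substitution is a primitive rule, as
in~\cite[Sec.~8.1]{Palmgren}. In $\calc$ neither substitution nor weakening
is a rule. Moreover, substitutions compose only up to a conversion relation,
and they do not commute with the formation of $\eps$-terms.

Accordingly, the proof in~\cite{MT}, the only earlier one known to us, first
develops the proof theory of the calculus. It shows by induction that
conversion is regular and stable under substitution (Prop.~2.2 there). It
defines substitution on proof terms and verifies it by induction over the
nineteen rules (Def.~2.13, Prop.~2.3). It constructs proof terms for the
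Hilbert equivalence (Props.~2.4, 2.5), and it appeals to weakening when it
extracts a derivation from the model (Prop.~4.4).

\subsection{Results}

We prove the theorem, for every typed signature, without these preparations
(Theorem~\ref{thm:main}). Call $\Phi$ \emph{uniformly derivable} if every
substitution instance of $\Phi$ is derivable in every well-formed context of
assumptions, and put
\[
 \Phi\le\Psi
 \quad\Longleftrightarrow\quad
 \Phi\to\Psi\text{ is uniformly derivable}.
\]
Substitution is monotone for this order because substitutions compose.
Weakening is never needed, because an inequality can be used directly in
whatever context a rule demands. The two $\eps$-clauses of conversion,
applied in succession, give the $\eps$-condition on models. Thus no
derivation is ever taken apart or rewritten. The only inductions on proofs
and on conversions are those of soundness, and the completeness argument does
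not use them.

Soundness, applied to this model, then shows that derivability is closed
under substitution and weakening (Corollary~\ref{cor:structural}). Hence our
order coincides with the usual one. Theorems~4.3--4.5 of~\cite{MT}, on
selection for all predicates over interpreted types, on the epsilon-free
calculus, and on initiality for syntax-indexed maps, follow in a few lines
each.

Closing a predicate under all substitutions is a familiar device from Kripke
logical relations. Abel, \"Ohman and Vezzosi~\cite{AOV} define validity from
reducibility in this way and read syntactic metatheorems off the resulting
model; see also~\cite[Sec.~4.1]{Adjedj}. Our contribution is to apply the
device to derivability itself in the construction of the term hyperdoctrine.
The soundness argument is the standard one. The syntactic base, the treatment
of ill-typed atoms, and the deductions of all-predicate completeness and
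initiality follow~\cite{MT}. Obtaining the existential adjunction from a
witness is Pasquali's idea~\cite{Pasquali}. We take the definitions
from~\cite{MT} and restate them below, but we assume none of the results of
these works.

\section{Syntax and calculus}

\subsection{Base and formula syntax}

\begin{definition}[The language]
Base types are given by $A,B,I,J,K::=\mathbf 1\mid S\mid A\times B$. A typed
signature $\Sigma$, fixed from now on, has function symbols $u$ with base
types $\operatorname{dom}(u),\operatorname{cod}(u)$ and predicate symbols $R$
with a base type $\operatorname{ar}(R)$. Raw terms, formulae and labels are
the finite trees
\[
\begin{aligned}
 t,f,g&::=\id\mid g\circ f\mid{!}\mid\langle f,g\rangle\mid\pi_1\mid\pi_2
        \mid\widehat u\mid c_s^A,\\
 \Phi,\Psi&::=\top\mid\bot\mid R(t)\mid\Phi\land\Psi\mid\Phi\lor\Psi
        \mid\Phi\to\Psi\mid\forall_A\Phi\mid\exists_A\Phi,\\
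 s&::=\langle A,\Phi\rangle.
\end{aligned}
\]
(Cf.~\cite[Defs.~2.1--2.3]{MT}).
\end{definition}

\begin{definition}[Typing and base-term equivalence]
\label{def:terms}
We write $t:I\to A$ when $t$ has type $A$ in the base context $I$. The typing
axioms are
\[
 \id:I\to I,\quad {!}:I\to\mathbf 1,\quad \pi_i:A_1\times A_2\to A_i,\quad
 \widehat u:\operatorname{dom}(u)\to\operatorname{cod}(u),\quad
 c_s^A:I\to A.
\]
From $f:I\to J$ and $g:J\to A$ we get $g\circ f:I\to A$. From $f:I\to A$ and
$g:I\to B$ we get $\langle f,g\rangle:I\to A\times B$. The relation $\equiv$
is the least equivalence on parallel typed terms that is compatible with
composition and pairing and contains the well-typed instances of
\[
\begin{gathered}
 h\circ(g\circ f)\equiv(h\circ g)\circ f,\qquad
 \id\circ f\equiv f\equiv f\circ\id,\qquad
 k\equiv{!}\quad(k:I\to\mathbf 1),\\
 \pi_i\circ\langle f_1,f_2\rangle\equiv f_i,\qquad
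 \langle\pi_1\circ h,\pi_2\circ h\rangle\equiv h,\qquad
 \langle f,g\rangle\circ h\equiv\langle f\circ h,g\circ h\rangle.
\end{gathered}
\]
(Cf.~\cite[Defs.~2.5, 2.6]{MT}).
\end{definition}

\begin{definition}[Well-formed formulae]
The sets $\Form(I)$ are generated as follows. Each contains $\top$, $\bot$
and the atoms $R(t)$ with $t:I\to\operatorname{ar}(R)$, and is closed under
$\land,\lor,\to$. If $\Phi\in\Form(I\times A)$, then
$\forall_A\Phi,\exists_A\Phi\in\Form(I)$. A \emph{context over $I$} is a
finite list of members of $\Form(I)$.
(Cf.~\cite[Def.~2.7]{MT}).
\end{definition}

\subsection{Substitution and conversion}

\begin{definition}[Substitution]
\label{def:subst}
For $f:I\to J$ let $f^+:=\langle f\circ\pi_1,\pi_2\rangle:I\times A\to
J\times A$. The operation $\Phi\mapsto\Phi[f]$ on raw formulae commutes with
$\top,\bot,\land,\lor,\to$ and satisfies
\[
 R(t)[f]=R(t\circ f),\qquad
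 (\forall_A\Phi)[f]=\forall_A(\Phi[f^+]),\qquad
 (\exists_A\Phi)[f]=\exists_A(\Phi[f^+]).
\]
It acts on contexts entry by entry. For $a:I\to A$ and
$\Phi\in\Form(I\times A)$, put
\[
 \bar a:=\langle\id,a\rangle:I\to I\times A,\qquad
 \eps_\Phi:=c^A_{\langle A,\Phi\rangle}:I\to A,\qquad
 \Phi^\eps:=\Phi[\bar\eps_\Phi].
\]
(Cf.~\cite[Def.~2.8, Notation~2.1]{MT}, where $\Phi[\bar a]$ is written
$\Phi[a]$).
\end{definition}

\begin{remark}[Two facts about raw syntax]
\label{rem:raw}
A raw term has at most one type in a given base context, by induction on the
term. Hence, for $f:I\to J$, we have $t\circ f:I\to A$ if and only if
$t:J\to A$. Also, $\Phi\in\Form(J)$ implies $\Phi[f]\in\Form(I)$, by
induction on $\Phi$. We use the second fact without further mention.
\end{remark}

\begin{definition}[Conversion]
The relations $\simeq_I$ on raw formulae are generated by reflexivity on
$\Form(I)$, symmetry, transitivity, congruence for the connectives and
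quantifiers, and the following clauses, in which all terms are well typed and
all formulae well formed:
\begin{align}
 R(t)&\simeq R(t')\quad\text{if }t\equiv t',\tag{atom}\\
 \Phi[\id]&\simeq\Phi,\tag{id}\\
 \Phi[f][g]&\simeq\Phi[f\circ g],\tag{comp}\\
 \Phi[f]&\simeq\Phi[f']\quad\text{if }f\equiv f',\tag{cong}\\
 \exists_A\Phi&\simeq\Phi^\eps,\tag{$\eps\Sigma$}\\
 (\Phi[f^+])^\eps&\simeq\Phi^\eps[f].\tag{$\eps\mathrm{BC}$}
\end{align}
Contexts are converted entry by entry.
(Cf.~\cite[Defs.~2.9, 2.10]{MT}).
\end{definition}

\begin{remark}[Iterated substitution]
For well-formed $\Phi$, well-typed substitutions and $m,n\ge1$,
\[
 f_1\circ\dots\circ f_m\equiv g_1\circ\dots\circ g_n
 \quad\Longrightarrow\quad
 \Phi[f_1]\cdots[f_m]\simeq\Phi[g_1]\cdots[g_n].
\tag{C}
\]
Indeed, merge the \emph{last} two brackets by (comp) until one is left on
each side, and apply (cong). In this order each step is an instance of a
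generating clause, so we never substitute into a conversion.
\end{remark}

\subsection{Proof terms and derivability}

\begin{definition}[Derivability]
The judgement $I\mid\Gamma\vdash p:\Phi$ of $\calc$ concerns a context
$\Gamma$ over $I$ and a formula $\Phi\in\Form(I)$. The assumption rule
derives any entry of $\Gamma$. The rules for $\top,\bot,\land,\lor,\to$ are
those of intuitionistic natural deduction. Their premises share $\Gamma$, a
discharged assumption is placed at its head, and their proof terms are formed
by $\mathsf{tt}$, $\mathsf{abort}$, pairing, $\mathsf{fst}$, $\mathsf{snd}$,
$\mathsf{inl}$, $\mathsf{inr}$, $\mathsf{case}$, abstraction and application.

No rule puts a condition on the proof terms of its premises, so we usually
omit them. With $\Phi\in\Form(I\times A)$, $\Psi,\Theta\in\Form(I)$ and
$a:I\to A$, the remaining rules are
\begin{gather*}
 \frac{I\times A\mid\Gamma[\pi_1]\vdash\Phi}
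      {I\mid\Gamma\vdash\forall_A\Phi}\;\forall\mathrm I
 \qquad
 \frac{I\mid\Gamma\vdash\forall_A\Phi}
      {I\mid\Gamma\vdash\Phi[\bar a]}\;\forall\mathrm E
 \\[1ex]
 \frac{I\mid\Gamma\vdash\Phi[\bar a]}
      {I\mid\Gamma\vdash\exists_A\Phi}\;\exists\mathrm I
 \qquad
 \frac{I\mid\Gamma\vdash\exists_A\Phi\qquad
       I\times A\mid\Phi,\Gamma[\pi_1]\vdash\Psi[\pi_1]}
      {I\mid\Gamma\vdash\Psi}\;\exists\mathrm E
 \\[1ex]
 \frac{I\mid\Gamma\vdash\Phi[\bar a]}
      {I\mid\Gamma\vdash\Phi^\eps}\;\eps\mathrm I
 \qquad
 \frac{I\mid\Gamma\vdash\Phi^\eps\qquad
       I\times A\mid\Phi,\Gamma[\pi_1]\vdash\Psi[\pi_1]}
      {I\mid\Gamma\vdash\Psi}\;\eps\mathrm E
 \\[1ex]
 \frac{I\mid\Gamma\vdash\Psi\qquad\Psi\simeq_I\Theta}
      {I\mid\Gamma\vdash\Theta}
 \qquad
 \frac{I\mid\Gamma\vdash\Psi\qquad\Gamma\simeq_I\Delta}
      {I\mid\Delta\vdash\Psi}.
\end{gather*}
(Cf.~\cite[Def.~2.12]{MT}).
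\end{definition}

\section{Hyperdoctrinal semantics}

\subsection{The models}

\begin{notation}[Thin categories]
\label{not:thin}
In a setoid category, equations between arrows are read up to a given
equivalence $\sim$ on each hom-set. The category is \emph{thin} if any two
parallel arrows are equivalent. We then write $x\le y$ when there is an arrow
$x\to y$, and $x\cong y$ when $x\le y\le x$. Since every diagram commutes, a
functor between thin categories amounts to a monotone map, and an adjunction
to a Galois connection. A bicartesian closed structure amounts to operations
$\top,\bot,\land,\lor,\to$ making $\le$ a Heyting preorder. It does not
matter which arrow is chosen to witness an inequality.
\end{notation}

\begin{definition}[First-order hyperdoctrine]
A thin first-order hyperdoctrine $P$ over a cartesian setoid category
$\mathcal B$ has the following structure.
\begin{enumerate}
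\item[(H1)] Each object $X$ has a thin bicartesian closed fibre $P(X)$.
\item[(H2)] Each $f:X\to Y$ gives a monotone map $f^*:P(Y)\to P(X)$
preserving $\top,\bot,\land,\lor,\to$ up to $\cong$. Moreover
$\id^*\varphi\cong\varphi$ and $(f\circ g)^*\varphi\cong g^*f^*\varphi$, and
$f\sim g$ implies $f^*\varphi\cong g^*\varphi$.
\item[(H3)] Each projection $\pi:X\times A\to X$ has maps
$\Sigma_\pi,\Pi_\pi:P(X\times A)\to P(X)$ with
\[
 \Sigma_\pi\varphi\le\psi\iff\varphi\le\pi^*\psi,
 \qquad
 \psi\le\Pi_\pi\varphi\iff\pi^*\psi\le\varphi.
\]
\item[(H4)] For $f:X\to Y$ and $\varphi\in P(Y\times A)$, the
Beck--Chevalley conditions $f^*\Sigma_\pi\varphi\cong\Sigma_\pi(f^+)^*\varphi$
and $f^*\Pi_\pi\varphi\cong\Pi_\pi(f^+)^*\varphi$ hold.
\end{enumerate}
(Cf.~\cite{Lawvere}, \cite[Def.~3.2]{MT}).
\end{definition}

\begin{definition}[Thin $\eps$-hyperdoctrine]
A \emph{thin $\eps$-hyperdoctrine}, or \emph{model}, consists of such
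$\mathcal B$ and $P$ and an interpretation of the language, as follows.

Types are interpreted by finite products from an object
$\sem S\ne\mathbf 1$. Arrows are given for the function symbols, and for each
constant $c_s^A$ in each base context $I$. The cartesian structure extends
these to arrows $\sem t:\sem I\to\sem A$ for $t:I\to A$, independent of the
typing derivation up to $\sim$. We abbreviate $\sem f^*$ to $f^*$.

For every $I$, $R$ and raw term $t$, an object
$\mathcal A_I(R,t)$ of $P(\sem I)$ is given, such that
\[
 f^*\mathcal A_J(R,t)\cong\mathcal A_I(R,t\circ f),
 \qquad
 \mathcal A_I(R,a)\cong\mathcal A_I(R,b)
\tag{At}
\]
whenever $f:I\to J$ and $a\equiv b:I\to A$. Raw formulae are interpreted by
$\sem{R(t)}_I=\mathcal A_I(R,t)$, by the Heyting operations, and by
$\sem{\forall_A\Phi}_I=\Pi_\pi\sem\Phi_{I\times A}$ and
$\sem{\exists_A\Phi}_I=\Sigma_\pi\sem\Phi_{I\times A}$. The last requirement
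is
\[
 \sem{\exists_A\Phi}_I\cong\sem{\Phi^\eps}_I
 \qquad(\Phi\in\Form(I\times A)).
\tag{E}
\]
For contexts put $\sem\varnothing=\top$ and
$\sem{\Phi,\Gamma}=\sem\Gamma\land\sem\Phi$. A well-formed sequent
$I\mid\Gamma\vdash\Phi$ is \emph{valid} in the model if
$\sem\Gamma_I\le\sem\Phi_I$.
(Cf.~\cite[Defs.~3.1--3.6, 4.3]{MT}).
\end{definition}

\subsection{Interpreting substitution and conversion}

\begin{proposition}[Substitution and conversion in a model]
\label{prop:sem}
In every model:
\begin{enumerate}
\item $f\equiv g$ implies $\sem f\sim\sem g$;
\item $\sem{\Phi[f]}_I\cong f^*\sem\Phi_J$ for $f:I\to J$ and raw $\Phi$;
\item $\Phi\simeq_I\Psi$ implies $\sem\Phi_I\cong\sem\Psi_I$.
\end{enumerate}
Statements \textup{(2)} and \textup{(3)} also hold for contexts.
\textup{(Cf.~\cite[Props.~3.1, 3.3]{MT}).}
\end{proposition}

\begin{proof}
(1) The equations of Definition~\ref{def:terms} hold in any cartesian
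category.

(2) Induct on $\Phi$, for all $f$ at once. Use (At) for atoms, (H2) for
connectives, and (H4) with $\sem{f^+}\sim\sem f^+$ for quantifiers.

(3) The relation $\cong$ is an equivalence respected by the Heyting
operations and the adjoints, so it suffices to check the six clauses. Clause
(atom) follows from (At). Clauses (id), (comp) and (cong) follow from (1),
(2) and (H2). Clause $(\eps\Sigma)$ is (E). Finally, (E) and (2) give
\[
 \sem{(\Phi[f^+])^\eps}\cong\sem{(\exists_A\Phi)[f]}
 \cong f^*\sem{\exists_A\Phi}\cong f^*\sem{\Phi^\eps}
 \cong\sem{\Phi^\eps[f]}.
\]
The statements for contexts follow by taking finite meets.
\end{proof}

\section{Soundness and completeness}

\subsection{The uniform term model}

\begin{definition}[Uniform derivability]
A formula $\Phi\in\Form(I)$ is \emph{uniformly derivable}, written
$I\Vdash\Phi$, if
\[
 K\mid\Delta\vdash\Phi[g]
 \qquad\text{for every $g:K\to I$ and every context $\Delta$ over $K$.}
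\]
For $\Phi,\Psi\in\Form(I)$, write $\Phi\le\Psi$ if $I\Vdash\Phi\to\Psi$, and
$\Phi\cong\Psi$ if $\Phi\le\Psi$ and $\Psi\le\Phi$.
\end{definition}

\begin{remark}[Uniform conversion]
If $\Phi[g]\simeq_K\Psi[g]$, then assumption, conversion and
$\to$-introduction derive both implications between these formulae in any
context. Hence, for $\Phi,\Psi\in\Form(I)$,
\[
 \bigl(\Phi[g]\simeq_K\Psi[g]\text{ for every }g:K\to I\bigr)
 \quad\Longrightarrow\quad\Phi\cong\Psi.
\tag{U}
\]
\end{remark}

\begin{definition}[The uniform term model]
The base of $\mathcal U$ has the base types as objects, the typed terms as
arrows, and $\equiv$ as its equivalence. The sort $S$, the function symbols
and the constants denote themselves. The fibre over $I$ is $\Form(I)$, with
one arrow from $\Phi$ to $\Psi$ if $\Phi\le\Psi$ and none otherwise. Its
operations are the connectives, and
\[
\begin{gathered}
 f^*\Phi:=\Phi[f],\qquad
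 \Sigma_\pi\Phi:=\exists_A\Phi,\qquad
 \Pi_\pi\Phi:=\forall_A\Phi,\\
 \mathcal A_I(R,t):=
 \begin{cases}
  R(t)&\text{if }t:I\to\operatorname{ar}(R),\\
  \top&\text{otherwise.}
 \end{cases}
\end{gathered}
\]
\end{definition}

\begin{proposition}[The model laws]
\label{prop:model}
$\mathcal U$ is a thin $\eps$-hyperdoctrine in which typed terms and
well-formed formulae denote themselves.
\end{proposition}

\begin{proof}
The equations defining $\equiv$ say that the base is a cartesian setoid
category, and $S\ne\mathbf 1$. Each clause of the interpretation returns the
constructor it interprets, so $\sem t=t$ for typed $t$ and $\sem\Phi_I=\Phi$
for $\Phi\in\Form(I)$.

\smallskip\noindent\emph{Fibres.}
Each axiom of a Heyting preorder derives an inequality from at most two
others. Reading both ``$\le$'' and ``implies'' as $\to$ turns it into a
propositional scheme; transitivity, for instance, becomes
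$(\Phi\to\Psi)\to(\Psi\to\Theta)\to(\Phi\to\Theta)$. The following terms
prove these schemes directly in any context:
\[
\begin{array}{ll}
 \text{preorder}&\lambda x.x,\quad\lambda pqx.\,q(px),\\
 \text{bounds}&\lambda x.\mathsf{tt},\quad\lambda x.\mathsf{abort}(x),\\
 \text{meets}&\lambda x.\mathsf{fst}(x),\quad\lambda x.\mathsf{snd}(x),
   \quad\lambda pqx.\langle px,qx\rangle,\\
 \text{joins}&\lambda x.\mathsf{inl}(x),\quad\lambda x.\mathsf{inr}(x),
   \quad\lambda pqx.\mathsf{case}(x,y.py,z.qz),\\
 \text{implication}&\lambda x.\mathsf{fst}(x)\,\mathsf{snd}(x),
   \quad\lambda pxy.\,p\langle x,y\rangle.
\end{array}
\]
Substitution sends an instance of a scheme to another instance, so all
instances are uniformly derivable. Uniform derivability is closed under modus
ponens, by $\to$-elimination at each $g$ and $\Delta$. This proves (H1).

\smallskip\noindent\emph{Reindexing.}
The connectives are preserved, and (H4) holds, with literal equality by
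Definition~\ref{def:subst}. Suppose $\Phi\le\Psi$. Using this at $f\circ g$
derives $(\Phi\to\Psi)[f\circ g]$ in any context, and (comp) converts that
formula to $(\Phi[f]\to\Psi[f])[g]$. Thus $\Phi[f]\le\Psi[f]$. By (C), for
every $g$,
\[
 \Phi[\id][g]\simeq\Phi[g],\qquad
 \Phi[f\circ h][g]\simeq\Phi[f][h][g],\qquad
 \Phi[f][g]\simeq\Phi[f'][g]\quad(f\equiv f'),
\]
so (U) gives the rest of (H2).

\smallskip\noindent\emph{Atoms.}
By Remark~\ref{rem:raw}, the two sides of the first law in (At) are both
$R(t\circ f)$ or both $\top$. In the second law they are both $\top$ unless
$A=\operatorname{ar}(R)$. In that case (atom) gives
$R(a)[g]\simeq R(b)[g]$ for every $g$, and (U) applies.

\smallskip\noindent\emph{Epsilon.}
For $\Phi\in\Form(I\times A)$ and every $g:K\to I$, the clauses
$(\eps\Sigma)$ and $(\eps\mathrm{BC})$ give
\[
 (\exists_A\Phi)[g]=\exists_A(\Phi[g^+])
 \simeq(\Phi[g^+])^\eps\simeq\Phi^\eps[g].
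\]
By (U), this proves (E).

\smallskip\noindent\emph{Quantifiers.}
Let $\Phi\in\Form(I\times A)$ and $\Psi\in\Form(I)$. Given
$h:K\to I\times A$, put $g=\pi_1\circ h$ and $a=\pi_2\circ h$, so that
$g^+\circ\bar a\equiv h$. In any context over $K$, the rules
$\forall\mathrm E$ and $\exists\mathrm I$ yield
\[
 (\forall_A\Phi)[g]\to\Phi[g^+][\bar a],
 \qquad
 \Phi[g^+][\bar a]\to(\exists_A\Phi)[g].
\]
By (C) we may replace $[g]$ by $[\pi_1][h]$ and $[g^+][\bar a]$ by $[h]$.
Since $h$ was arbitrary,
\[
 (\forall_A\Phi)[\pi_1]\le\Phi\le(\exists_A\Phi)[\pi_1].
\]
As $\pi_1^*$ is monotone, both implications from left to right in (H3)
follow.

If $\Phi\le\Psi[\pi_1]$, reindex along $\bar\eps_\Phi$. Since
$\pi_1\circ\bar\eps_\Phi\equiv\id$, conditions (E) and (H2) give
\[
 \exists_A\Phi\cong\Phi[\bar\eps_\Phi]
 \le\Psi[\pi_1][\bar\eps_\Phi]\cong\Psi.
\tag{$*$}
\]

Finally, suppose $\Psi[\pi_1]\le\Phi$, and let $g:K\to I$ and a context
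$\Delta$ over $K$ be given. Use the hypothesis at $g^+$, in the context that
$\forall\mathrm I$ demands:
\[
 K\times A\mid\Psi[g][\pi_1],\Delta[\pi_1]
 \vdash\Psi[\pi_1][g^+]\to\Phi[g^+].
\]
Since $\pi_1\circ g^+\equiv g\circ\pi_1$, the first assumption converts to
the antecedent by (C). So $\Phi[g^+]$ is derivable in this context. Now
$\forall\mathrm I$ and $\to$-introduction give
$K\mid\Delta\vdash\Psi[g]\to(\forall_A\Phi)[g]$. Thus
$\Psi\le\forall_A\Phi$, which completes (H3).
\end{proof}

\begin{theorem}[Soundness and completeness of $\calc$]
\label{thm:main}
Let $\Sigma$ be any typed signature.
\begin{enumerate}
\item In every thin $\eps$-hyperdoctrine, each derivation of
$I\mid\Gamma\vdash p:\Phi$ has an interpretation
$\sem p:\sem\Gamma\to\sem\Phi$ in the fibre $P(\sem I)$.
\item For a context $\Gamma$ over $I$ and $\Phi\in\Form(I)$, the following
are equivalent: $I\mid\Gamma\vdash\Phi$ is derivable; it is valid in every
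thin $\eps$-hyperdoctrine; it is valid in $\mathcal U$.
\end{enumerate}
\textup{(Cf.~\cite[Thm.~4.2]{MT}).}
\end{theorem}

\begin{proof}
(1) We obtain the arrow by induction on the derivation; by thinness it is
unique up to $\sim$. The assumption and propositional rules hold in any
Heyting preorder. The conversion rules hold by
Proposition~\ref{prop:sem}(3). For the other rules, write
$\gamma,\varphi,\psi$ for the interpretations of $\Gamma,\Phi,\Psi$, and use
Proposition~\ref{prop:sem}(2) to read substitution as reindexing.

The rule $\forall\mathrm I$ is part of (H3). Also by (H3),
$\pi^*\Pi_\pi\varphi\le\varphi\le\pi^*\Sigma_\pi\varphi$. Reindexing along
$\bar a$ gives $\Pi_\pi\varphi\le\bar a^*\varphi\le\Sigma_\pi\varphi$, which
validates $\forall\mathrm E$ and $\exists\mathrm I$. The premises of
$\exists\mathrm E$ say that $\gamma\le\Sigma_\pi\varphi$ and
$\pi^*\gamma\land\varphi\le\pi^*\psi$. The second gives
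$\varphi\le\pi^*(\gamma\to\psi)$, so
$\gamma\le\Sigma_\pi\varphi\le(\gamma\to\psi)$ and hence $\gamma\le\psi$. By
(E), the rules $\eps\mathrm I$ and $\eps\mathrm E$ express the same
implications between inequalities as $\exists\mathrm I$ and
$\exists\mathrm E$.

(2) By (1) and Proposition~\ref{prop:model}, it remains to derive a sequent
that is valid in $\mathcal U$. There $\sem\Gamma$ is a conjunction
$\Gamma^\times$ of $\top$ and the entries of $\Gamma$, and validity means
$I\Vdash\Gamma^\times\to\Phi$. Take $g=\id$ and $\Delta=\Gamma$ and convert
by (id), to obtain
\[
 I\mid\Gamma\vdash\Gamma^\times\to\Phi.
\]
The assumption rule and the introduction rules for $\top$ and $\land$ derive
$\Gamma^\times$ in the same context. Hence $I\mid\Gamma\vdash\Phi$.
\end{proof}

\subsection{Structural rules and variants of completeness}

\begin{corollary}[Substitution and weakening]
\label{cor:structural}
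Suppose $I\mid\Gamma\vdash\Phi$ and $g:K\to I$. If every entry of $\Gamma[g]$
is derivable in a context $\Delta$ over $K$, then
$K\mid\Delta\vdash\Phi[g]$. In particular, $\Phi\le\Psi$ holds in the fibre
of $\mathcal U$ over $I$ if and only if $I\mid\varnothing\vdash\Phi\to\Psi$.
\end{corollary}

\begin{proof}
Soundness in $\mathcal U$ gives
$K\mid\Delta\vdash\Gamma^\times[g]\to\Phi[g]$, and the antecedent is
derivable by hypothesis. Taking $\Gamma=\varnothing$ shows that a formula
derivable without assumptions is uniformly derivable. For the converse take
$g=\id$ and $\Delta=\varnothing$ and use (id).
\end{proof}

\begin{corollary}[Selection for all predicates]
The calculus $\calc$ is sound and complete for the models that have, for all
base types $I,A$ and every $\varphi\in P(\sem I\times\sem A)$, a chosen arrow
$e_\varphi:\sem I\to\sem A$ with
$\Sigma_\pi\varphi\cong\langle\id,e_\varphi\rangle^*\varphi$.
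\textup{(Cf.~\cite[Thm.~4.3]{MT}).}
\end{corollary}

\begin{proof}
Every predicate of $\mathcal U$ is a formula $\Phi$, so by (E) the choice
$e_\Phi=\eps_\Phi$ puts $\mathcal U$ in this class. Apply
Theorem~\ref{thm:main}(2).
\end{proof}

\begin{corollary}[The epsilon-free calculus]
Delete the constants $c_s^A$, the two $\eps$-clauses of conversion, the two
$\eps$-rules and condition \textup{(E)}. The resulting calculus
$\mathrm{iFOL}$ is sound and complete for the resulting models.
\textup{(Cf.~\cite[Thm.~4.4]{MT}).}
\end{corollary}

\begin{proof}
After the corresponding deletions in the proofs, only $(*)$ needs a
replacement. Suppose $\Phi\le\Psi[\pi_1]$, and let $g:K\to I$ and $\Delta$
over $K$ be given. Put $\Delta'=((\exists_A\Phi)[g],\Delta)$. The hypothesis
at $g^+$, the assumption rule and (C) give
$K\times A\mid\Phi[g^+],\Delta'[\pi_1]\vdash\Psi[g][\pi_1]$. Then
$\exists\mathrm E$ gives $K\mid\Delta'\vdash\Psi[g]$, and $\to$-introduction
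shows that $\exists_A\Phi\le\Psi$.
\end{proof}

\subsection{Initiality for interpretation-preserving maps}

\begin{definition}[Model morphisms]
\label{def:morphism}
A morphism $\mathcal M\to\mathcal N$ of thin $\eps$-hyperdoctrines is a
family of maps, indexed by well-formed syntax, from the hom-sets
\[
 \operatorname{Hom}_{\mathcal B}(\sem I,\sem A),\qquad
 \operatorname{Hom}_{P(\sem I)}(\sem\Phi,\sem\Psi),\qquad
 \operatorname{Hom}_{P(\sem I)}(\sem\Gamma,\sem\Phi)
\]
of $\mathcal M$ to the corresponding hom-sets of $\mathcal N$. The maps must
respect $\sim$ and preserve, up to $\sim$, fibre identities, fibre
composition, and the interpretations of terms and derivations. These
conditions are stable under componentwise composition, so the models form a
setoid category under pointwise equivalence.
(Cf.~\cite[Def.~4.6]{MT}).
\end{definition}

\begin{definition}[The term model with proof terms]
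Let $\mathcal T$ be obtained from $\mathcal U$ by taking as fibre arrows from
$\Phi$ to $\Psi$ all $p$ with $I\mid\varnothing\vdash p:\Phi\to\Psi$, any two
being equivalent. By Corollary~\ref{cor:structural} the order is unchanged,
so $\mathcal T$ is a model (Notation~\ref{not:thin}). It is the term model
of~\cite[Def.~4.4]{MT}, up to the choice of equivalent arrows.
\end{definition}

\begin{theorem}[Initiality]
For every thin $\eps$-hyperdoctrine $\mathcal M$ over $\Sigma$ there is a
morphism $\mathcal T\to\mathcal M$ in the sense of
Definition~\ref{def:morphism}, unique up to pointwise equivalence.
\textup{(Cf.~\cite[Thm.~4.5]{MT}).}
\end{theorem}

\begin{proof}
Terms denote themselves in $\mathcal T$, so the base maps must be
$t\mapsto\sem t_{\mathcal M}$ up to $\sim$. These maps respect equivalence by
Proposition~\ref{prop:sem}(1). If one of the fibre hom-sets of $\mathcal T$
is inhabited, then the sequent $I\mid\Phi\vdash\Psi$, respectively
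$I\mid\Gamma\vdash\Phi$, is valid in $\mathcal U$. By
Theorem~\ref{thm:main}(2) the corresponding hom-set of $\mathcal M$ is
inhabited. So the fibre maps exist. By thinness they satisfy every required
equation and are unique up to $\sim$.
\end{proof}

\section{Formal scope}

\begin{remark}[Metatheory]
The proofs above are given in ordinary set theory and, unlike those
of~\cite{MT}, have not been checked in a proof assistant. The completeness
direction uses induction on syntax only for Remark~\ref{rem:raw} and for the
fact that syntax denotes itself in $\mathcal U$.
\end{remark}

\begin{remark}[What is not reproved]
Corollary~\ref{cor:structural} provides some proof of the substituted
sequent. It does not say that the particular raw term $p[f]$
of~\cite[Prop.~2.3]{MT} is such a proof. That information would matter for a
proof-relevant semantics, but with thin fibres it plays no part in soundness,
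completeness or initiality. We have not treated the countermodels
of~\cite[Sec.~5]{MT} or the epsilon-only calculus of~\cite[App.~A]{MT}.
\end{remark}

\end{document}
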